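# Consistency of the Penalized MLE for Mixtures of Count Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Count processes can be clustered with a mixture of Poisson processes that has piecewise constant intensities, a Gaussian process penalty and an unknown scaling factor $\alpha_i$ for each process. On a fixed grid, the penalized maximum likelihood estimator with $G$ components is shown to be consistent in probability at every mixture of at most $G$ positive intensities if and only if $\sum_i\min(\alpha_i,1)^{2G-1}=\infty$. Otherwise no estimator has this property. Strong consistency holds when the partial sums outgrow an iterated logarithm, and this order cannot be lowered in general. If the average of $\min(\alpha_i,1)$ stays away from zero and the number of components is left free, strong consistency holds for every mixing distribution on the positive intensities. None of these results needs an upper bound on the $\alpha_i$. If, in the last setting, the average of the $\alpha_i$ is also bounded, the grid may be refined at any speed. The estimator then recovers the law of an arbitrary random normalized intensity in the sense of weak convergence, without any smoothness assumption.

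**Keywords** Count process · Consistency · Cox process · Gaussian process · Mixture models

## 1 Introduction

Mixture models are a standard basis for clustering. The consistency of the maximum likelihood estimator (MLE) of a mixing distribution is well understood for independent and identically distributed observations (Kiefer and Wolfowitz 1956; Pfanzagl 1988; Leroux 1992; Chen 2017). Count process data seldom have this form. One bike station or telephone user may record thousands of events while another records almost none, and each cluster is described by a whole function.

Ng and Murphy (2021) model such data by a mixture of Poisson processes. Process $i$ has its own scaling factor $\alpha_i$, and the normalized intensities are constant on the cells of a grid and carry a Gaussian process penalty. Their Proposition 3.2 states that the penalized MLE is strongly consistent on a fixed grid, and its proof assumes that the $\alpha_i$ are bounded above.

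In this paper, we show that what consistency requires is a lower bound on the scaling factors. For finite mixtures on a fixed grid, we find the exact condition for consistency in probability and show that the penalized MLE succeeds over the model whenever any estimator does. Strong consistency costs a further iterated logarithm, and it can fail for bounded scaling factors even when consistency in probability holds. Under conditions given in Section 3.2, these results extend to infinite mixtures. We then let the grid be refined, assuming that on average the scaling factors neither vanish nor diverge. With the number of components left free, the estimator is strongly consistent for every law of the normalized intensity, however fast the grid is refined.

The closest results for unequal exposures keep the exposures in a fixed range. Miao et al. (2024) prove consistency of the nonparametric MLE in scalar Poisson mixtures with known exposures bounded away from zero and infinity. Wei and Nguyen (2022) obtain posterior contraction rates for finite mixtures of product distributions when the sequence lengths are bounded and all reach an identifiability threshold. Rates for the nonparametric MLE are known for identically distributed binomial and Poisson observations (Vinayak et al. 2019; Zhang and Volgushev 2026). Lee and Kennedy (2026) allow unequal numbers of trials in series estimation of a smooth binomial mixing density, and their effective sample sizes play a role similar to that of our sums (6). For nonparametric components, Ritchie et al. (2020) prove consistency of a kernel estimator for a finite mixture with a common group size. Kirichenko and van Zanten (2015) study Gaussian process priors for a single smooth intensity. We know of no earlier necessary and sufficient condition on the exposures for consistency of the mixture MLE, and no earlier proof that this penalized MLE is consistent for arbitrary random intensities.

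Section 2 collects definitions and two distance bounds. Section 3 states the results, and Section 4 gives examples that show their sharpness. Section 5 describes what remains open. The main proofs are in the appendices.

## 2 Preliminaries

The observation window is $[0,1)$ throughout.

### 2.1 Poisson and Cox Processes

Let $\mathcal D$ be the set of probability densities on $[0,1)$, with the Borel $\sigma$-field of $L^1$. A Poisson process with intensity $\alpha\lambda$, where $\lambda\in\mathcal D$, has a Poisson($\alpha$) number $n$ of events, which are i.i.d. with density $\lambda$. Drawing $\lambda$ from a mixing distribution $P$ gives a Cox process. Given $n$, its event times, listed in random order, have density

$$p_{P,n}(x)=\int\prod_{j=1}^n\lambda(x_j)\,dP(\lambda),\qquad p_{P,0}=1 .$$

We omit $n$ when it is clear from the argument. By marginalization, $\|p_{P,n}-p_{Q,n}\|_1$ is nondecreasing in $n$.

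### 2.2 Gaussian Process Penalty

Divide the window into $m\ge2$ equal cells with mid-points $t_1,\dots,t_m$. Fix $\sigma,l>0$, let $\kappa(s,s')=\sigma^2\exp\{-(s-s')^2/(2l^2)\}$, and let $K=(\kappa(t_k,t_{k'}))$. For $f\in\mathbb R^m$, put $\|f\|_K^2=f^TK^{-1}f$, and let $\lambda_f$ be the density equal to $me^{f_k}/\sum_{k'}e^{f_{k'}}$ on cell $k$. With $b(f)=\lceil1+\sigma\|f\|_K/l\rceil$, we have

$$|f_k-f_{k'}|\le b(f)|t_k-t_{k'}|,\qquad \max\lambda_f\le2e\,b(f). \tag{1}$$

The first bound follows from Cauchy–Schwarz and $K_{kk}+K_{k'k'}-2K_{kk'}\le\sigma^2(t_k-t_{k'})^2/l^2$. It implies that $\lambda_f\ge e^{-1}\max\lambda_f$ on cells of total length at least $1/(2b(f))$, which gives the second.

Let $\mathcal H$ be the set of finite sums $h=\sum_jc_j\kappa(\cdot,s_j)$ with $s_j\in[0,1]$. It is dense in $C[0,1]$ (Steinwart 2001). By Cauchy–Schwarz again,

$$\|(h(t_1),\dots,h(t_m))\|_K^2\le\sum_{j,j'}c_jc_{j'}\kappa(s_j,s_{j'})\quad\text{for every }m. \tag{2}$$

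### 2.3 Distances Between Mixing Distributions

Let $W(P,Q)$ be the infimum of $E\sup_t|\int_0^t(\lambda-\lambda')|$ over couplings of $\lambda\sim P$ and $\lambda'\sim Q$. Let $\overline W\ge W$ be defined in the same way from $E\|\lambda-\lambda'\|_1$. A standard coupling argument gives the following bounds.

**Lemma 2.1** *For all $P,Q$ and $n\ge1$,*
$$W(P,Q)\le\sqrt{2\pi/n}+\|p_{P,n}-p_{Q,n}\|_1 .$$
*If $P$ and $Q$ have at most $G$ atoms, then $\overline W(P,Q)\le2(2^{G^2}/n)^{1/2}+\|p_{P,n}-p_{Q,n}\|_1$.*

*Proof* Couple $X\sim p_{P,n}$ and $X'\sim p_{Q,n}$ so that they differ with probability $\frac12\|p_{P,n}-p_{Q,n}\|_1$. Draw $\lambda$ and $\lambda'$ from their conditional laws given $X$ and $X'$. On $\{X=X'\}$, use the triangle inequality through the common empirical distribution. The Kolmogorov error of an empirical distribution exceeds $t$ with probability at most $2e^{-2nt^2}$ (Massart 1990), so its mean is at most $\sqrt{\pi/(2n)}$. This proves the first bound.

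For the second, take the partition generated by the sets $\{\lambda>\lambda'\}$, for atoms $\lambda$ of $P$ and $\lambda'$ of $Q$. It has $D\le2^{G^2}$ parts, and $\|\lambda-\lambda'\|_1$ equals the $\ell^1$ distance between the probabilities of the parts. Empirical frequencies estimate these with mean $\ell^1$ error at most $\sqrt{D/n}$. ∎

## 3 Model and Methodology

### 3.1 Mixture of Poisson Processes

We observe $N$ independent count processes. Process $i$ draws its normalized intensity from $P^*$ and has an unknown, non-random scaling factor $\alpha_i>0$. It has $n_i$ events, at times $x_i=(x_{i,1},\dots,x_{i,n_i})$. Random scaling factors that are independent of the normalized intensities are covered by conditioning.

The scaling factors enter the likelihood only through $\prod_ie^{-\alpha_i}\alpha_i^{n_i}$. The penalized MLE with $G$ components is therefore $\hat P_N=\sum_g\hat\tau_g\delta_{\lambda_{\hat f_g}}$, where $(\hat\tau,\hat f)$ is any measurable global maximizer of

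$$\sum_{i=1}^N\log\sum_{g=1}^G\tau_g\prod_{j=1}^{n_i}\lambda_{f_g}(x_{i,j})-\frac12\sum_{g=1}^G\|f_g\|_K^2 . \tag{3}$$

This is the criterion of the EM algorithm in Ng and Murphy (2021, Section 3.3). Their Eq. 7 instead attaches the penalty to each observation. We do not use that version, because for $G=1$ it multiplies the penalty by $N$ and the shrinkage does not vanish.

Equivalently, $\hat P_N$ maximizes $\ell_N(P)-J(P)$ over distributions with at most $G$ atoms of the form $\lambda_f$, where

$$\ell_N(P)=\sum_{i=1}^N\log p_P(x_i), \tag{4}$$

$$J(P)=\sum_{\lambda\in\operatorname{supp}P}\min\{\tfrac12\|f\|_K^2:\lambda_f=\lambda\}. \tag{5}$$

We write $G=\infty$ when the number of components is also optimized. For finite $G$ a maximizer exists, since the likelihood is continuous and bounded and the penalty is coercive. By Carathéodory's theorem, any finite mixture can be reduced to at most $N+1$ of its atoms without changing $(p_P(x_i))_{i\le N}$. Hence $N+1$ components attain the maximum for $G=\infty$.

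The conditions below involve the sums

$$S_r(N)=\sum_{i=1}^N\min(\alpha_i,1)^r . \tag{6}$$

Up to constants, $S_r(N)$ is the expected number of processes with at least $r$ events, because

$$\frac{\min(\alpha_i,1)^r}{e\,r!}\le\Pr(n_i\ge r)\le\min(\alpha_i,1)^r. \tag{7}$$

### 3.2 Consistency of Penalized MLE on a Fixed Grid

Fix $m$, and identify a piecewise constant density with its vector $\theta$ of cell probabilities in the simplex $\Delta$. The densities $\lambda_f$ form the open simplex $\Delta^\circ$. Let $\mathbb P_G$ be the set of distributions on $\Delta$ with at most $G$ support points, with no restriction if $G=\infty$. Let $\mathbb P_G^\circ$ consist of those concentrated on $\Delta^\circ$.

The space $\mathbb P_G$ is compact, and $W$ metrizes weak convergence on it. We work with $\theta$ because $f$ is identified only up to an additive constant. If $f$ is taken to be the minimizer in (5), convergence to $P^*\in\mathbb P_G^\circ$ is equivalent to weak convergence of the laws of $f$.

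Knowing $p_{P,r}$ is the same as knowing the moments of $P$ up to order $r$. Define the *order* $\rho$ of $P^*$ as the least $r\ge1$ for which $P^*$ is the only $P\in\mathbb P_G$ with $p_{P,r}=p_{P^*,r}$. Put $\rho=\infty$ if there is no such $r$. We begin with identifiability. Part (i) below is classical (Teicher 1963; Vandermeulen and Scott 2019).

**Proposition 3.1** *Let $P^*\in\mathbb P_G^\circ$.*

*(i) If $G<\infty$, then $\rho\le2G-1$, and there are two distinct members of $\mathbb P_G^\circ$ with the same moments up to order $2G-2$. For any $G$, we have $\rho\le2G_0$ if $P^*$ has $G_0$ support points, and $\rho=\infty$ if its support is infinite.*

*(ii) If $S_r(\infty)<\infty$, no estimator is consistent in probability at two distinct distributions with the same moments up to order $r-1$. For finite $r\le\rho$, the distribution $P^*$ belongs to such a pair in $\mathbb P_G$.*

*Proof* (i) Among at most $2G$ points, each is separated from the others by a polynomial of degree at most $2G-1$. This gives the first bound. For the pair, take equally spaced points $\theta^{(0)},\dots,\theta^{(2G-1)}$ on a segment in $\Delta^\circ$, with weights proportional to $\binom{2G-1}{j}$. Use the even $j$ for one distribution and the odd $j$ for the other. Differences of order $2G-1$ annihilate polynomials of lower degree, so the moments agree.

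If $P^*$ has $G_0$ support points $\theta_g^*$, the vanishing integral of $\prod_g\|\theta-\theta_g^*\|_2^2$ determines the support, and interpolation determines the weights. The last claim follows from the theorem of Richter (1957): the integrals of finitely many integrable functions under a probability measure are matched by a finitely supported probability measure on the same space.

(ii) By (7), the event that $n_i<r$ for all $i$ has positive probability, which does not depend on the mixing distribution. On this event, the data have the same law under both distributions. The last claim is the definition of $\rho$. ∎

Our first main result gives the converse. It is proved in Appendix A.

**Theorem 3.2** *Fix $m\ge2$ and $G\in\{1,2,\dots,\infty\}$, and let $P^*\in\mathbb P_G^\circ$.*

*(i) If $\liminf S_1(N)/N>0$, then $W(\hat P_N,P^*)\to0$ almost surely.*

*For (ii) and (iii), assume at least one of the following:*

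- *(a) $P^*$ has finite support;*
- *(b) $\sup_i\alpha_i<\infty$;*
- *(c) no nonzero polynomial in $\theta_1,\dots,\theta_{m-1}$ vanishes on the support of $P^*$.*

*(ii) If $S_r(\infty)=\infty$ for every finite $r\le\rho$, then $W(\hat P_N,P^*)\to0$ in probability.*

*(iii) If, in addition, $S_r(N)/\log\log S_1(N)\to\infty$ for these $r$, then the convergence is almost sure.*

Part (i) applies, for example, to i.i.d. scaling factors with any distribution on $(0,\infty)$. Condition (a) is automatic for finite $G$. Condition (b) is the assumption of Ng and Murphy (2021), so their whole setting is covered. Condition (c) holds whenever $P^*$ has a density on $\Delta$, and for $m=2$ one of (a) and (c) always holds.

For finite mixtures, the iterated logarithm can be avoided by refitting less often. Let $T(N)$ be the last index $i\le N$ with $n_i\ge2G-1$, and let $T(N)=1$ if there is none.

**Corollary 3.3** *Fix $m\ge2$ and $G<\infty$. For any sequence of scaling factors, the following are equivalent.*

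1. *$\sum_i\min(\alpha_i,1)^{2G-1}=\infty$.*
2. *Some estimator is consistent in probability at every $P^*\in\mathbb P_G^\circ$.*
3. *$\hat P_N$ is consistent in probability at every $P^*\in\mathbb P_G^\circ$.*
4. *$\hat P_{T(N)}$ is strongly consistent at every $P^*\in\mathbb P_G^\circ$.*

### 3.3 Consistency of Penalized MLE Under Grid Refinement

A fixed grid reveals only the law of the cell probabilities. To recover the intensities themselves, we let $m=m_N$ grow. The proof of our second main result is in Appendix B.

**Theorem 3.4** *Suppose that $\liminf S_1(N)/N>0$ and $\sum_{i\le N}\alpha_i=O(N)$. Let $m_N\to\infty$ be any non-random sequence.*

*(i) If $G=\infty$, then for every probability distribution $P^*$ on $\mathcal D$, almost surely*

$$\|p_{\hat P_N,n}-p_{P^*,n}\|_1\to0\ \text{ for every }n,\qquad W(\hat P_N,P^*)\to0. \tag{8}$$

*(ii) If $G<\infty$ and $P^*$ is supported on at most $G$ densities, each with $\int\lambda\log\lambda<\infty$, then almost surely (8) holds and $\overline W(\hat P_N,P^*)\to0$.*

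By (8), the fitted law of a count process with any given scaling factor converges in total variation. The true intensities may be discontinuous, unbounded, or zero on sets of positive measure. The grid may have far more cells than there are events.

## 4 Examples

### 4.1 Decreasing Scaling Factors

Let $\alpha_i=i^{-\gamma}$ with $\gamma\in\mathbb R$, and fix $m$ and $G<\infty$. If $\gamma\le1/(2G-1)$, then $S_{2G-1}(N)\ge\log N$, so $\hat P_N$ is strongly consistent on $\mathbb P_G^\circ$. For larger $\gamma$, no estimator is consistent on $\mathbb P_G^\circ$.

The next example lies on the boundary of Theorem 3.2(iii). It shows that the infinite limit there cannot be replaced by a positive one. The proof is in Appendix C.

**Proposition 4.1** *Let $m=4$ and $G=5$. There are $P^*\in\mathbb P_5^\circ$ of order $4$ and $c>0$ with the following property. For $\alpha_i=c\{(i+2)\log(i+2)\}^{-1/4}$, we have $S_4(N)/\log\log S_1(N)\to c^4$ and $\hat P_N\to P^*$ in probability, but $\limsup W(\hat P_N,P^*)>0$ almost surely.*

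### 4.2 Fine Grids Without the Penalty

Theorem 3.4(i) fails if the penalty is dropped. Let $\alpha_i=1$, let $P^*$ be the point mass at the uniform density, and let $m_N\ge N^\gamma$ with $\gamma>0$. Let $\tilde P$ maximize $\ell_N$ over $\mathbb P_\infty$, and fix $n>2/\gamma$.

Differentiating $\ell_N$ from $\tilde P$ towards $\delta_\lambda$, as in Lindsay (1983), gives $\sum_i\prod_j\lambda(x_{i,j})/p_{\tilde P}(x_i)\le N$. Taking $\lambda$ to be the histogram of $x_i$ shows that $p_{\tilde P}(x_i)\ge(m_N/n)^n/N$ whenever $n_i=n$.

For some $c>0$, with probability tending to one there are at least $cN$ such processes. Since $N^2m_N^{-n}\to0$, with probability tending to one their vectors $x_i$ also lie in distinct products of cells. The union of these products has mass at least $cn^{-n}$ under $p_{\tilde P,n}$ and at most $Nm_N^{-n}$ under $p_{P^*,n}$. Thus the first conclusion in (8) fails.

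## 5 Discussion

On a fixed grid, the consistency of a $G$-component fit is governed by the processes with at least $2G-1$ events. Infinitely many are needed, and infinitely many suffice for convergence in probability, however rare or long they are. On fine grids, the Gaussian process penalty prevents the overfitting seen in Section 4.2.

One case is not covered by Theorem 3.2. In it, $P^*$ has infinite support inside an algebraic hypersurface, the scaling factors are unbounded, and $\liminf S_1(N)/N=0$. The iterated logarithm is sharp as a general condition, but we do not claim that each individual $P^*$ requires it. Grid refinement with unbounded average scaling factors also remains open. All results concern global maximizers with fixed hyperparameters, so they do not cover local maxima of the EM algorithm or cross-validated choices of $(l,\sigma)$.

## Appendix A: Consistency on a Fixed Grid

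Write $p_*=p_{P^*}$ and $\hat p=p_{\hat P_N}$. Following Pfanzagl (1988) and van de Geer (1993), we will compare $\hat P_N$ with mixtures $(\hat P_N+Q)/2$. Put $\varphi(t)=\log\{(1+t)/2\}$ and $\psi(t)=(t-1)/(t+1)$. The function $\psi$ is increasing, $|\psi|\le1$, and

$$\varphi(t)\ge\max\{\psi(t),\ \tfrac12\log t,\ \log^+t-\log2\}. \tag{9}$$

For nonnegative integrable $q$ and $u$, Cauchy–Schwarz gives

$$\int q\,\psi(q/u)=\frac12\int(q-u)+\frac12\int\frac{(q-u)^2}{q+u}\ge\frac12\int(q-u)+\frac{\|q-u\|_1^2}{2\int(q+u)}. \tag{10}$$

Let $y_i$ be the vector of cell counts of process $i$, and let $\theta^i$ be its latent parameter. Here and in Appendix C, we read $p_{P,n}$ as the mixed multinomial law of the cell counts. This changes neither likelihood ratios nor $L^1$ distances. Conditionally on $(n_i)_{i\ge1}$, the pairs $(\theta^i,y_i)$ are independent and $\theta^i\sim P^*$.

If $y$ is multinomial with $n$ trials and a fixed positive probability vector $\theta$, then $n\,\mathrm{KL}(y/n\,\|\,\theta)$ is at most Pearson's statistic. Consequently

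$$\sup_nE\{n\,\mathrm{KL}(y/n\,\|\,\theta)\}^2<\infty. \tag{11}$$

Fix $r$ with $S_r(\infty)=\infty$. Let $I_N=\{i\le N:n_i\ge r\}$ and $M=|I_N|$. By (7), $M\to\infty$ almost surely. Let $M_n$ be the number of $i\le N$ with $n_i=n$, and let $\bar p_n$ be the empirical law of the corresponding $y_i$. For every $P$,

$$\sum_{i\le N:\,n_i=n}\log\frac{p_P(y_i)}{p_*(y_i)}=M_n\{\mathrm{KL}(\bar p_n\|p_{*,n})-\mathrm{KL}(\bar p_n\|p_{P,n})\}. \tag{12}$$

The processes outside $I_N$ therefore contribute at most

$$Z_N=\sum_{n=1}^{r-1}M_n\,\mathrm{KL}(\bar p_n\|p_{*,n})$$

to $\ell_N(P)-\ell_N(P^*)$. We have

$$E\{Z_N^2\mid(n_i)_{i\ge1}\}\le C,\qquad Z_N=O(\log\log S_1(N))\quad\text{almost surely}. \tag{13}$$

The first bound is (11). The second follows from Pearson's bound, the law of the iterated logarithm, and $M_n=O(S_1(N))$ almost surely.

It remains to treat the processes in $I_N$, uniformly in their lengths. We use one argument for finite support and another for $G=\infty$.

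**Lemma A.1** *If $P^*$ has finite support, then almost surely $\|\hat p_r-p_{*,r}\|_1^2\le4Z_N/M+o(1)$.*

*Proof* Condition on $(n_i)$. Put $\Lambda_P=p_P/p_*$, $\Lambda_\theta=\Lambda_{\delta_\theta}$ and $F=\sup_\theta\Lambda_\theta\ge1$. If $\tau_{\min}$ is the least weight of $P^*$, then

$$\log F(y_i)\le\log(1/\tau_{\min})+n_i\mathrm{KL}(y_i/n_i\,\|\,\theta^i).$$

By (11), $E\log^2F(y_i)\le C$ for all $i$. Fix $B>e$ and $\eta\in(0,1)$, and let $h_P=1\{F\le B\}\log(\eta+\Lambda_P)$. Then

$$\log\Lambda_P\le h_P+1\{F>B\}\log F .$$

By Kolmogorov's strong law, the average of the last term over $I_N$ is at most $C/\log B+o(1)$.

Squared Hellinger distance satisfies $\int(\sqrt p-\sqrt q)^2\ge\|p-q\|_1^2/4$. Together with $\log t\le2(\sqrt t-1)$, this gives, for $i\in I_N$,

$$\begin{aligned}Eh_P(y_i)&\le2\{E\Lambda_P(y_i)^{1/2}-1\}+2\sqrt\eta+2\Pr\{F(y_i)>B\}\\&\le-\tfrac14\|p_{P,r}-p_{*,r}\|_1^2+2\sqrt\eta+2C/\log B .\end{aligned}$$

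We next show that, almost surely,

$$\sup_P\Big|\frac1M\sum_{i\in I_N}\{h_P(y_i)-Eh_P(y_i)\}\Big|\to0, \tag{14}$$

where $P$ ranges over the finitely supported distributions on $\Delta^\circ$. As functions of count vectors of all lengths, the $\log\Lambda_\theta$ lie in a vector space of dimension at most $m+1$. The VC-subgraph property of such a space is preserved by monotone transformations and by multiplication with a fixed function. Hence the functions $\Lambda_\theta1\{F\le B\}$ form a bounded VC-subgraph class, and their Rademacher average on any $M$ points is $O(M^{-1/2})$ (van der Vaart and Wellner 1996, Sections 2.2 and 2.6).

Passing to convex combinations does not change this average. Moreover,

$$h_P=\log(1+\Lambda_P1\{F\le B\}/\eta)+1\{F\le B\}\log\eta .$$

Composition with a $1/\eta$-Lipschitz function vanishing at zero multiplies a Rademacher average by at most $2/\eta$ (Ledoux and Talagrand 1991, Theorem 4.12). Symmetrization, which needs only independence, now shows that the supremum in (14) has mean $O(M^{-1/2})$. The bounded differences inequality and the Borel–Cantelli lemma give (14).

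Since $P^*$ is a competitor of $\hat P_N$,

$$-J(P^*)\le\ell_N(\hat P_N)-\ell_N(P^*)\le Z_N+M\{-\tfrac14\|\hat p_r-p_{*,r}\|_1^2+2\sqrt\eta+3C/\log B+o(1)\}.$$

Let $\eta\to0$ and $B\to\infty$ along sequences. ∎

**Lemma A.2** *Let $G=\infty$. With probability one, the following holds for every subsequence along which $Z_N/M\to0$, $\hat P_N\to P_\infty$, and $M_n/M\to a_n$ for all $n\ge r$. Put $a_\infty=1-\sum_{n\ge r}a_n$.*

1. *If $a_\infty=0$, then $p_{P_\infty,n}=p_{*,n}$ whenever $a_n>0$.*
2. *If $a_\infty>0$, and either $r=1$ or (c) holds, then $P_\infty=P^*$.*

*Proof* Put $s_i=y_i/n_i$ for $n_i\ge1$. By the strong law, the following statements hold simultaneously with probability one.

- For every $n$ that occurs infinitely often, $\bar p_n\to p_{*,n}$.
- For every $L\ge1$ that is exceeded infinitely often, the empirical law of the $\theta^i$ over $\{i\le N:n_i>L\}$ tends to $P^*$. The average of $\|s_i-\theta^i\|_1$ over this set is at most $\sqrt{m/L}+o(1)$.

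Fix such an outcome, with $M\to\infty$, and a subsequence as in the statement.

Call a sequence $Q_N$ *admissible* if $p_{Q_N,r-1}=p_{*,r-1}$ and $Q_N$ is supported on the atoms of $\hat P_N$ together with a fixed finite subset of $\Delta^\circ$. In that case $J((\hat P_N+Q_N)/2)\le J(\hat P_N)+O(1)$. Optimality of $\hat P_N$ gives $\sum_{i\le N}\varphi(p_{Q_N}(y_i)/\hat p(y_i))\le O(1)$. By (9) and (12), the terms outside $I_N$ sum to at least $-Z_N/2$. Hence

$$\sum_{i\in I_N}\varphi\Big(\frac{p_{Q_N}(y_i)}{\hat p(y_i)}\Big)\le O(1)+Z_N/2=o(M). \tag{15}$$

*Part 1.* For $L\ge r$, Richter's theorem gives a finitely supported $Q$ on $\Delta^\circ$ with $p_{Q,L}=p_{*,L}$. Apply (15) with $Q_N=Q$, replace $\varphi$ by $\psi$, divide by $M$ and pass to the limit. By (10),

$$\frac14\sum_{n=r}^La_n\|p_{*,n}-p_{P_\infty,n}\|_1^2\le1-\sum_{n=r}^La_n .$$

Letting $L\to\infty$ proves the claim.

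*Part 2.* We build a competitor from the posterior distributions of the long processes.

*Step 1: correcting low moments.* For a distribution $R$ on $\Delta$, we construct $R^\sharp=(1-\eta)R+\eta V$ with the same moments as $P^*$ up to order $r-1$. Here $V$ is supported on a fixed finite subset of $\Delta^\circ$, $\eta<1$, and $\eta\to0$ as $R\to P^*$.

For $r=1$, take $\eta=0$. Otherwise, let $\Phi(\theta)$ be the vector of monomials in $\theta_1,\dots,\theta_{m-1}$ of degrees $1,\dots,r-1$, and put $\Phi^*=\int\Phi\,dP^*$. The point $\Phi^*$ is interior to the convex hull of $\Phi(\Delta^\circ)$. If it were not, a separating hyperplane would give a nonzero polynomial that is nonnegative on $\Delta^\circ$ and has $P^*$-integral zero, contrary to (c).

Thus, for some finite $A\subset\Delta^\circ$, the convex hull of $\Phi(A)$ contains a closed ball of radius $\beta>0$ about $\Phi^*$. Let $d=\int\Phi\,dR-\Phi^*$ and $\eta=|d|/(\beta+|d|)$. If $d\ne0$, choose $V$ on $A$ with $\int\Phi\,dV=\Phi^*-\beta d/|d|$. This gives $R^\sharp$.

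*Step 2: posteriors of long processes.* Choose $L_N\to\infty$ so slowly that $\mathcal B=\{i\le N:n_i>L_N\}$ satisfies $|\mathcal B|/M\to a_\infty$. For fixed $L\ge r$, the set $\{i\le N:L<n_i\le L_N\}$ has $M\{\sum_{n>L}a_n+o(1)\}$ elements, where the sum runs over finite $n$. Letting $L\to\infty$ in the second strong law above shows that the empirical law of the $s_i$ over $\mathcal B$ tends to $P^*$.

Define

$$\pi_i(d\theta)=\frac{p_{\delta_\theta}(y_i)}{\hat p(y_i)}\hat P_N(d\theta),\qquad R_N=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\pi_i .$$

We claim that $R_N\to P^*$. Fix $\epsilon>0$. By compactness, there is a finite $E\subset\Delta^\circ$ such that $\min_{\theta\in E}\mathrm{KL}(s\|\theta)\le\epsilon^2/4$ for every $s\in\Delta$. Let $Q=U^\sharp$, where $U$ is uniform on $E$. Then $Q$ gives mass at least some $w>0$ to each point of $E$.

By (9) and (15), $\sum_{i\in\mathcal B}\log^+\{p_Q(y_i)/\hat p(y_i)\}\le M$ eventually. So $p_Q(y_i)/\hat p(y_i)\le\exp(\sqrt{L_N})$ for all but $o(M)$ indices in $\mathcal B$. Since $p_{\delta_\theta}(y_i)=p_{\delta_{s_i}}(y_i)e^{-n_i\mathrm{KL}(s_i\|\theta)}$, Pinsker's inequality gives

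$$\pi_i\{\|\theta-s_i\|_1>\epsilon\}\le\frac{p_{\delta_{s_i}}(y_i)e^{-n_i\epsilon^2/2}}{\hat p(y_i)}\le\frac{e^{-L_N\epsilon^2/4}}{w}\,\frac{p_Q(y_i)}{\hat p(y_i)} .$$

The average of the left side over $\mathcal B$ therefore tends to zero. As $\epsilon$ is arbitrary, $R_N\to P^*$.

*Step 3: comparison.* The sequence $Q_N=R_N^\sharp=(1-\eta_N)R_N+\eta_NV_N$ is admissible, with $\eta_N\to0$ and $Q_N\to P^*$. Jensen's inequality, used as in the ascent property of EM (Dempster et al. 1977), gives

$$\sum_{i\in\mathcal B}\log\frac{p_{R_N}(y_i)}{\hat p(y_i)}=\sum_{i\in\mathcal B}\log\int\frac{dR_N}{d\hat P_N}\,d\pi_i\ge|\mathcal B|\,\mathrm{KL}(R_N\|\hat P_N).$$

Fix $L\ge r$ and split the sum in (15) into three parts.

- By (9), the terms in $\mathcal B$ sum to at least $\frac12|\mathcal B|\{\mathrm{KL}(R_N\|\hat P_N)+\log(1-\eta_N)\}$.
- The terms with $r\le n_i\le L$ sum to at least $-o(M)$, by (9), (10) and $Q_N\to P^*$.
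- Each term with $L<n_i\le L_N$ is at least $-1$.

Thus $\frac12a_\infty\limsup\mathrm{KL}(R_N\|\hat P_N)\le\sum_{n>L}a_n$. Letting $L\to\infty$ and using Pinsker's inequality, we find that $\hat P_N$ and $R_N$ have the same limit. ∎

*Proof of Theorem 3.2* Assume (a), (b) or (c), and let $S_r(\infty)=\infty$. We claim that, almost surely, $\hat p_r\to p_{*,r}$ along every subsequence on which $Z_N/M\to0$.

Under (a), this is Lemma A.1. Otherwise $G=\infty$, and any such subsequence has a further subsequence as in Lemma A.2. Under (c), either part of that lemma gives $p_{P_\infty,r}=p_{*,r}$. Under (b), the bound $\Pr(n_i>L)\le\alpha_i^{L+1}/(L+1)!$ and (7) give $\sup_i\Pr(n_i>L\mid n_i\ge r)\to0$ as $L\to\infty$. The strong law, applied conditionally on the set $\{i:n_i\ge r\}$, then forces $a_\infty=0$, so the first part applies. This proves the claim.

Given $\epsilon>0$, there are a finite $r\le\rho$ and $\delta>0$ such that $P\in\mathbb P_G$ and $\|p_{P,r}-p_{*,r}\|_1<\delta$ imply $W(P,P^*)<\epsilon$. This follows from compactness if $\rho<\infty$ and from Lemma 2.1 otherwise.

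In (iii), $Z_N/M\to0$ almost surely by (7), the strong law and (13), so the claim gives the result. In (ii), $Z_N/M\to0$ in probability by (13). Every subsequence then has a further one on which this convergence is almost sure. Hence $\hat p_r\to p_{*,r}$ in probability, which proves (ii).

For (i), Jensen's inequality gives $S_s(N)/N\ge\{S_1(N)/N\}^s$ for every $s\ge1$. The case of finite support thus follows from (iii). Otherwise, apply Lemma A.2 with $r=1$, so that $Z_N=0$. If $a_\infty>0$, then $P_\infty=P^*$. If $a_\infty=0$, then $\sum_{n\ge s}a_n>0$ for every $s$, because the processes with at least $s$ events have positive lower density almost surely. So $p_{P_\infty,n}=p_{*,n}$ for arbitrarily large $n$, and again $P_\infty=P^*$. ∎

*Proof of Corollary 3.3* Each of statements 3 and 4 implies 2, and 2 implies 1 by Proposition 3.1. Statement 1 implies 3 by Theorem 3.2(ii).

To deduce 4 from 1, take $r=2G-1$, and let $T_j$ be the index of the $j$th process with at least $r$ events. At $N=T_j$ we have $M=j$. Since $T_j$ depends only on the counts, (13) gives $\Pr(Z_{T_j}>\epsilon j)\le C/(\epsilon j)^2$. Thus $Z_{T_j}/j\to0$ almost surely. Lemma A.1, the bound $\rho\le r$ and compactness give $\hat P_{T_j}\to P^*$. ∎

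## Appendix B: Consistency Under Grid Refinement

We prove Theorem 3.4. By Lemma 2.1, it suffices to show that $\|\hat p_n-p_{*,n}\|_1\to0$ almost surely for each $n\ge1$.

The assumptions imply that, for large $N$, a fixed positive fraction of $\alpha_1,\dots,\alpha_N$ lies in a fixed compact subset of $(0,\infty)$. So there is a constant $C_0$ such that, almost surely,

$$\sum_{i\le N}n_i\le C_0N\ \text{ eventually},\qquad\liminf M_n/N>0\ \text{ for every }n. \tag{16}$$

We condition on counts satisfying (16).

Write $\hat P_N=\sum_g\tau_g\delta_{\lambda_g}$, where $\lambda_g=\lambda_{f_g}$ and $f_g$ attains the minimum in (5). Put $b_g=b(f_g)$. Comparing $\hat P_N$ with the single component $f=0$ and using (1), we get

$$J(\hat P_N)\le\ell_N(\hat P_N)\le C_0N\log\{2e(2+\sigma\sqrt{2J(\hat P_N)}/l)\}.$$

Hence, with a non-random constant,

$$\sum_g\|f_g\|_K^2=O(N\log N). \tag{17}$$

**Rounding.** Put $\delta=1/\log N$. For $a\ge0$, let $a^+$ be the least number of the form $N^{-2}e^{j\delta}$, $j=0,1,\dots$, that is at least $a$.

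Let $b\le N$ be a positive integer. Consider a function $v(x)=\sum_g\tau_g\prod_{j\le n}\lambda_g(x_j)$, where the sum runs over components with $b_g\le b$. Group the cells according to which of $\lceil b/\delta\rceil$ equal intervals contains their mid-point. On each $n$-fold product of groups, define $v^+=(\max v)^+$. By (1),

$$v\le v^+\le e^{(n+1)\delta}v+N^{-2}. \tag{18}$$

Also $v\le(2eN)^n$. For given $b$, there are therefore at most $\exp(C_nb^n\log^{n+1}N)$ possible functions $v^+$. This count does not depend on $m_N$. In particular, taking $n=1$ and $b=b_g$ defines $\lambda_g^+$, since $b_g\le N$ eventually by (17).

**Proof of (i).** Fix $n$ and let $b_0=\lceil N^{1/(2n)}\rceil$. Let $v$ be the part of $\hat p_n$ coming from components with $b_g\le b_0$. For large $N$, the other components satisfy $b_g\le2\sigma\|f_g\|_K/l$. So (17) gives

$$\sum_{g:\,b_g>b_0}b_g\le b_0^{-1}\sum_{g:\,b_g>b_0}b_g^2=O(N^{1-1/(2n)}\log N).$$

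Define

$$u_n(x)=v^+(x)+\sum_{g:\,b_g>b_0}\tau_g^+\prod_{j\le n}\lambda_g^+(x_j).$$

By (18), $u_n\ge\hat p_n$ and $\int u_n\to1$. Counting the choices of $v^+$ and of the triples $(b_g,\tau_g^+,\lambda_g^+)$ shows that $u_n$ belongs to a non-random family $\mathcal U_{N,n}$ with

$$\log|\mathcal U_{N,n}|=O(\sqrt N\log^{n+1}N+N^{1-1/(2n)}\log^3N)=o(N).$$

Now fix $\epsilon>0$ and $L\ge1$. The densities $e^h/\int e^h$ with $h\in\mathcal H$ are dense in the separable space $\mathcal D$. So $P^*$ can be approximated in $\overline W$ by distributions on finitely many of them. Evaluate these finitely many $h$ at the mid-points. Using (2), $m_N\to\infty$ and $\|p_{P,n}-p_{Q,n}\|_1\le n\overline W(P,Q)$, we obtain non-random $Q_N$ with $J(Q_N)=O(1)$ such that $q_n=p_{Q_N,n}$ satisfies

$$\|q_n-p_{*,n}\|_1\le\epsilon\qquad(n\le L,\ N\text{ large}).$$

Comparing $\hat P_N$ with $(\hat P_N+Q_N)/2$ and using (9) gives

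$$\sum_{i\le N}\psi\{p_{Q_N}(x_i)/\hat p(x_i)\}\le J(Q_N)=O(1). \tag{19}$$

The terms with $n_i=0$ vanish, and those with $n_i>L$ sum to at least $-C_0N/L$. For $1\le n\le L$, replacing $\hat p_n$ by $u_n$ can only decrease the terms. Hoeffding's inequality, a union bound over $\mathcal U_{N,n}$, (16) and the Borel–Cantelli lemma give, almost surely,

$$\begin{aligned}\frac1{M_n}\sum_{i\le N:\,n_i=n}\psi\Big(\frac{q_n(x_i)}{u_n(x_i)}\Big)&=\int p_{*,n}\,\psi(q_n/u_n)+o(1)\\&\ge\tfrac14\|q_n-\hat p_n\|_1^2-\epsilon-o(1).\end{aligned}$$

The last step uses (10) and $\|u_n-\hat p_n\|_1\to0$. Substituting in (19), we obtain

$$\limsup\frac{M_n}N\|q_n-\hat p_n\|_1^2\le4(\epsilon+C_0/L)\qquad(1\le n\le L).$$

Let $\epsilon\to0$ and $L\to\infty$ along sequences, and use (16). ∎

**Proof of (ii).** Round every $\tau_g$ and $\lambda_g$ as above and renormalize them, obtaining a mixing distribution $P'$. By (17), $P'$ lies in a non-random family of cardinality $\exp\{O(\sqrt N\log^3N)\}$. By (18), for large $N$ we have $\hat p_n\le e^{3\delta(n+1)}p_{P',n}$ for all $n$. Consequently,

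$$\ell_N(\hat P_N)\le\ell_N(P')+o(N),\qquad\|\hat p_n-p_{P',n}\|_1\to0\ \text{ for each }n. \tag{20}$$

We use the usual Hellinger bound for likelihood ratios (see Wong and Shen 1995). Let $H_n^2(P)=\int(\sqrt{p_{P,n}}-\sqrt{p_{*,n}})^2$. For fixed $P$,

$$E\exp[\{\ell_N(P)-\ell_N(P^*)\}/2]\le\exp\Big\{-\frac12\sum_{i\le N}H_{n_i}^2(P)\Big\}.$$

Markov's inequality and a union bound show that, almost surely, for large $N$,

$$\ell_N(P')-\ell_N(P^*)\le N^{3/4}-\sum_{i\le N}H_{n_i}^2(P'). \tag{21}$$

For a lower bound, let $P^*=\sum_g\tau_g^*\delta_{\lambda_g^*}$ and fix $\epsilon>0$. There are $\mu_g=e^{h_g}/\int e^{h_g}$ with $h_g\in\mathcal H$ and $\mathrm{KL}(\lambda_g^*\|\mu_g)\le\epsilon$. Indeed, by the entropy assumption, the density proportional to $\min(\lambda_g^*,B)+1/B$ is close to $\lambda_g^*$ in this sense for large $B$. Its logarithm is a bounded almost everywhere limit of continuous functions, and these are uniform limits of members of $\mathcal H$.

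Let $Q=\sum_g\tau_g^*\delta_{\mu_g}$, and let $z_i$ be the true label of process $i$. Write $\pi_Q$ and $\pi_*$ for the posterior label probabilities under $Q$ and $P^*$. Then

$$\ell_N(P^*)-\ell_N(Q)=\sum_{i\le N}\sum_{j\le n_i}\log\frac{\lambda^*_{z_i}(x_{i,j})}{\mu_{z_i}(x_{i,j})}+\log\prod_{i\le N}\frac{\pi_Q(z_i\mid x_i)}{\pi_*(z_i\mid x_i)} .$$

The double sum is at most $\epsilon C_0N+o(N)$, by the strong law applied to the events of each cluster. The product is a nonnegative supermartingale, so it is bounded almost surely.

Evaluating the $h_g$ at the mid-points changes $\ell_N(Q)$ by $o(N)$, by uniform continuity and (16). By (2), it gives a competitor with bounded penalty. Thus $\ell_N(\hat P_N)\ge\ell_N(P^*)-\epsilon C_0N-o(N)$. With (20) and (21), this yields $M_nH_n^2(P')\le\epsilon C_0N+o(N)$. Since $\epsilon$ is arbitrary, (16) and (20) complete the proof. ∎

## Appendix C: Sharpness of the Iterated Logarithm

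We prove Proposition 4.1. The idea is to find a fluctuation of the third moments that can be fitted far from $P^*$ but not near it.

Choose affine coordinates $(u,v,w)$ on the three-dimensional simplex so that $[-2,2]^3\subset\Delta^\circ$. On this cube, all cell probabilities are at least some $\theta_0>0$. Let $P^*$ be uniform on

$$a_1,a_2=(\pm1,0,0),\qquad a_3,a_4=(0,\pm1,0),\qquad a_5=(0,0,1).$$

These points are exactly the common zeros of $uv$, $uw$, $vw$, $w(w-1)$ and $u^2+v^2+w-1$. The sum of the squares of these polynomials has degree four, and quadratics determine the five weights. Hence $\rho\le4$.

Put $D(P)=p_{P,3}-p_{*,3}$. The integral of any cubic against $P-P^*$ is a linear function of $D(P)$. Let $A$ be a linear functional with $A(D(P))=\int uvw\,dP$.

**Step 1: behavior near $P^*$.** We claim that

$$A(D(P))=o(\|D(P)\|_1)\quad\text{as }P\to P^*\text{ in }\mathbb P_5. \tag{22}$$

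Such a $P$ has atoms $z_g=(u_g,v_g,w_g)\to a_g$ and weights tending to $1/5$. Let $U=\sum_{g\le4}|w_g|+|z_5-a_5|$.

Let $q_1,\dots,q_4$ be the quadratics $u\{u\pm(1-w)\}/2$ and $v\{v\pm(1-w)\}/2$. They satisfy $q_h(a_g)=1\{g=h\}$ for $g\le4$ and vanish to second order at $a_5$. Therefore

$$\int wq_h\,dP=\frac{w_h}5+o(U),\qquad\int w^2\,(u,v,w-1)\,dP=\frac{z_5-a_5}5+o(U).$$

All seven integrands are cubics with $P^*$-integral zero, so $U=O(\|D(P)\|_1)$. Also $u_gv_g\to0$ for $g\le4$ and $u_5v_5=O(U^2)$. Hence $\int uvw\,dP=o(U)$, which proves (22).

**Step 2: a distant curve.** Start from the uniform distribution on $a_5$ and the four points $(u,v,t\operatorname{sign}(uv))$ with $u,v\in\{\pm1/\sqrt2\}$. Let $P_t$ be its image under

$$w\mapsto\tfrac15+(w-\tfrac15)(1+5t^2)^{-1/2}.$$

This map restores the variance $4/25$ of $w$, and the mixed second moments are zero. Thus $P_t$ has the same moments as $P^*$ up to order two. The distribution $P_0\ne P^*$ also has the same third moments, so $\rho=4$. Finally, $D(P_t)=t\xi+O(t^2)$ for a vector $\xi$ with $A(\xi)=2/5$.

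Choose $\epsilon>0$ so that $\xi$ lies outside the closed cone $\mathcal C=\{z:|A(z)|\le\epsilon\|z\|_1\}$. By (22), there is a neighborhood $\mathcal N$ of $P^*$ in $\mathbb P_5$ whose members are supported in the cube and satisfy $D(P)\in\mathcal C$. Choose $s>0$ with $s^2\sum_y\xi(y)^2/p_{*,3}(y)\le1$. Let $d>0$ be the $\ell^1$ distance from $s\xi$ to $\mathcal C$.

**Step 3: the fluctuation occurs infinitely often.** Choose $c\in(0,1]$ with $c^4\log(1/\theta_0)\le d^2/2$. For the stated scaling factors, $S_4(N)\sim c^4\log\log N$. Both $\log\log S_1(N)$ and, almost surely, $\log\log M_3$ are asymptotic to $\log\log N$. Convergence in probability follows from Theorem 3.2(ii).

Put $h_N=(2\log\log M_3/M_3)^{1/2}$. By the multivariate law of the iterated logarithm (Finkelstein 1971), the limit points of $(\bar p_3-p_{*,3})/h_N$ almost surely form the set

$$\Big\{z:\sum_yz(y)=0,\ \sum_yz(y)^2/p_{*,3}(y)\le1\Big\}.$$

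So $(\bar p_3-p_{*,3})/h_N\to s\xi$ along a random subsequence. It can be chosen as a function of the counts $(n_i)$ and of the $y_i$ with $n_i=3$.

Define $Z_N$ with $r=3$. Given the counts, it is independent of this subsequence and has bounded mean. By Fatou's lemma, almost surely $Z_N$ is bounded along a further subsequence. Along that subsequence, put $t=sh_N$. We bound $\ell_N(P_t)-\ell_N(P)$ from below, uniformly in $P\in\mathcal N$.

- The processes with $n_i\le2$ contribute at least $-Z_N$, since $P_t$ and $P^*$ have the same moments up to order two.
- For $n_i=3$, Pearson's bound gives $\mathrm{KL}(\bar p_3\|p_{P_t,3})=o(h_N^2)$. Since $D(P)\in\mathcal C$, Pinsker's inequality gives $\mathrm{KL}(\bar p_3\|p_{P,3})\ge\{d^2-o(1)\}h_N^2/2$. By (12), these processes contribute at least $\{d^2-o(1)\}\log\log N$.
- Each process with $n_i\ge4$ contributes at least $-n_i\log(1/\theta_0)$. The variable $n_i1\{n_i\ge4\}$ has mean at most $\alpha_i^4/6$ and variance $O(\alpha_i^4)$. Kolmogorov's strong law, with normalization $S_4(N)$, gives $\sum_{i\le N}n_i1\{n_i\ge4\}\le c^4\log\log N$ eventually.

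Since $J(P_t)$ is bounded and $J\ge0$, along the subsequence we have

$$\ell_N(P_t)-J(P_t)-\sup_{P\in\mathcal N}\{\ell_N(P)-J(P)\}\ge\{d^2/2-o(1)\}\log\log N .$$

Thus, almost surely, $\hat P_N\notin\mathcal N$ infinitely often. ∎
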